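# When Trimmed Estimators Fit Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate that is independent of everything else cannot lower the population risk of an M-estimator with an intercept. We show that it can lower the risk of a trimmed M-estimator, and we give an exact criterion for this, valid for any loss. For least trimmed squares with errors independent of the design, the slope is consistent at unimodal error laws but inconsistent on an open dense set of laws. Near the Gaussian model, outliers placed without seeing the covariates cause bias of the same order as outliers placed after seeing them. For Gaussian designs, the ratio of the two worst-case biases tends to exactly one half when the retained fraction exceeds a threshold near 0.658, and is smaller below it. For trimmed sparse logistic regression on clean binary data, at almost every trimming level below the Bayes error, every local minimum selects at least order $\log(1/\lambda)$ irrelevant variables, and this order is attained. Pricing the discarded samples, instead of fixing their number, removes the incentive to fit noise.

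## 1 Introduction

Trimming makes an estimator robust by letting it choose the $h$ samples, out of $n$, on which it is judged. The idea goes back to least trimmed squares (LTS; Rousseeuw, 1984). It has been combined with sparsity for linear regression (Alfons et al., 2013) and logistic regression (Kurnaz et al., 2018). Yang, Lozano and Aravkin (2018) proposed a family of such estimators with general loss and regularizer, bounded the errors of their local optima, and used them to select genetic markers.

We ask whether these estimators ignore a covariate that is pure noise. Without trimming, the population question has an immediate answer. Given the noise, the predictor is a noise-free predictor with a different intercept, so its risk is an average of noise-free risks. This holds for convex and non-convex losses alike. With trimming, the estimator may retain different fractions of the data at different values of the noise, and the argument fails.

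Existing theory gives little warning of this. LTS is consistent for symmetric unimodal errors (Víšek, 2006), and Fasano et al. (2012) treat S- and MM-estimators without symmetry. When outliers are independent of the design, consistency is known for Huber regression (d'Orsi et al., 2021). It is also known for a hard-thresholding algorithm for LTS, when the outliers are a small fraction and carry the same Gaussian noise as the other samples (Bhatia et al., 2017).

The closest negative result we know is due to Suggala et al. (2019). They exhibit a bad fixed point of iterative trimming in a model with 80% identical outliers and no intercept. Earlier, Freedman and Diaconis (1982) showed that non-convex location estimators can miss the center of a symmetric multimodal law. The failure studied here affects the global optimum, survives the inclusion of an intercept, and occurs with arbitrarily few outliers or none.

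In this paper we characterize the failure for a general loss and then quantify it for the squared and logistic losses. Section 2 sets up the problem. Section 3 gives the criterion and the two sharp results. Section 4 concerns the choice of $h$, which Yang et al. list as an open direction. Proofs are in the Appendix.

## 2 A General Framework for Irrelevant Covariates

**Motivating Example: Two Coins.** Let $Y$ be uniform on $\{0,1\}$, use the squared loss, and retain $3/4$ of the population. The best constant keeps all the zeros and half the ones, with total loss $1/6$. Now toss an independent fair coin. On heads, predict $1/2$ and keep everything. On tails, predict $0$ and keep only the zeros. Again $3/4$ is retained, but the total loss is $1/8$.

**The estimators.** We observe i.i.d. copies $(x_i,z_i,y_i)$ of $(X,Z,Y)\in\mathbb R^k\times\mathbb R^p\times\mathbb R$. The vector $Z$ is noise: it is independent of $(X,Y)$, with mean zero and identity covariance. Write $\theta=(a,\beta,\gamma)$ and $\eta_\theta=a+\langle\beta,X\rangle+\langle\gamma,Z\rangle$. For a continuous loss $\ell(\eta,y)\ge0$, the trimmed estimator minimizes

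$$
F(\theta)=\min_{w\in[0,1]^n,\ \sum w_i=h}f(w,\theta),\qquad
f(w,\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(\eta_{\theta,i},y_i)+\lambda(\|\beta\|_1+\|\gamma\|_1).\tag{1}
$$

This is the $\ell_1$-penalized estimator of Yang et al., with an unpenalized intercept and a rescaled $\lambda$.

**The trimmed risk.** For a random variable $L\ge0$ with quantile function $Q_L$, put

$$
T_\alpha(L)=\min_{0\le w\le1,\ \mathbb Ew=\alpha}\mathbb E[wL]=\int_0^\alpha Q_L(u)\,du .
$$

For $0<\alpha<1$ we have the standard dual formula (Rockafellar and Uryasev, 2002)

$$
T_\alpha(L)=\max_{t\ge0}\big\{\mathbb E\min(L,t)-(1-\alpha)t\big\}.\tag{2}
$$

Any $\alpha$-quantile $t$ attains the maximum, and an optimal weight keeps $\{L<t\}$ and drops $\{L>t\}$. The quantile form shows that $T_\alpha$ is continuous under weak convergence when $\alpha<1$. The population version of (1) is $R(\theta)=T_\alpha(\ell(\eta_\theta,Y))$.

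## 3 When Trimmed Estimators Select Noise

Define the noise-free risk curves on $[0,1]$, and the capped risk, by

$$
V_\beta(\alpha)=\inf_aT_\alpha\big(\ell(a+\langle\beta,X\rangle,Y)\big),\qquad
C_t(a,\beta)=\mathbb E\min\{\ell(a+\langle\beta,X\rangle,Y),t\}.
$$

Let $\breve V_\beta$ be the greatest convex minorant of $V_\beta$. The squared and logistic losses satisfy the following condition.

**(C-1)** The loss is differentiable in $\eta$. For each $t$, $\min\{\ell(\cdot,y),t\}$ is Lipschitz, uniformly in $y$.

**Theorem 1.** *Let $0<\alpha<1$.*

*(a) As $\xi$ ranges over real random variables independent of $(X,Y)$,*
$$\inf_{a,\beta,\xi}T_\alpha\big(\ell(a+\langle\beta,X\rangle+\xi,Y)\big)=\inf_\beta\breve V_\beta(\alpha),$$
*and two-valued $\xi$ suffice. Thus some noise covariate lowers the optimal risk if and only if $\inf_\beta\breve V_\beta(\alpha)<\inf_\beta V_\beta(\alpha)$.*

*In (b) and (c), let $L$ be the loss at $\theta_0=(a_0,\beta_0,0)$, and let $t$ be an $\alpha$-quantile of $L$.*

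*(b) If $(a_0,\beta_0)$ is the unique minimizer of $C_t$, then $\theta_0$ is the unique minimizer of $R$.*

*(c) Assume (C-1). Suppose that $\mathbb P(L<t)<\alpha<\mathbb P(L\le t)$ and that $\partial_\eta\ell\ne0$ on $\{L=t\}$. Then, whatever the law of $Z_1$, a small positive coefficient on $Z_1$ makes $R$ smaller than $R(\theta_0)$.*

When $k=0$, part (a) says that noise is useless at every trimming level exactly when the single curve $V$ is convex. In the example above, $V(\alpha)=\frac12-\frac1{4\alpha}$ on $[\frac12,1]$, which is concave. Convexification by randomization is a familiar device. Chen et al. (2007) use it to show that two-valued noise can improve a fixed detector.

To pass to samples, we minimize (1) over the box $\mathbb B=\{\max(|a|,\|\beta\|_1,\|\gamma\|_1)\le\rho\}$.

**(C-2)** The radius $\rho$ and the laws of $(X,Y)$ and $Z_1$ are fixed. The coordinates of $X$ and $Z$ are uniformly sub-Gaussian. As $n\to\infty$, we have $\log p=o(n)$, $\lambda\to0$, and $h/n\to\alpha\in(0,1)$ in probability.

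**Corollary 1.** *Assume (C-1) and (C-2), and let $\hat\theta$ be any minimizer of $F$ over $\mathbb B$.*

*(a) Suppose that some point of $\mathbb B$ whose only noise covariate is $Z_1$ has smaller risk than every point of $\mathbb B$ with $\gamma=0$. Then $\mathbb P(\|\hat\gamma\|_\infty\ge c)\to1$ for some $c>0$.*

*(b) If Theorem 1(b) applies and $\theta_0\in\mathbb B$, then $\|\hat\gamma\|_2\to0$ in probability.*

In case (a), no vanishing choice of $\lambda$ removes the false selection.

### 3.1 High-Dimensional Least Trimmed Squares

Take the squared loss, and let the observed response be $\langle\gamma^*,Z\rangle+Y$, where the error $Y$ is independent of the design $Z$. Substituting $\gamma-\gamma^*$ for $\gamma$ gives the risk above with $k=0$. Fitting noise is therefore the same as estimating the slope inconsistently. In population statements we set $\gamma^*=0$ and fix the law of $Z$.

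**Corollary 2.** *Let $0<\alpha<1$.*

*(a) If $Y$ has a unimodal density with a unique maximum, symmetric or not, then $R$ has a unique minimizer, and its slope is correct.*

*(b) The error laws for which $\inf R<\inf_{\gamma=0}R$ form an open dense set in the weak topology. If $\max(\varepsilon,1-\varepsilon)<\alpha$, this set contains $(1-\varepsilon)N(0,1)+\varepsilon N(M,1)$ for all large $M$.*

We next measure the effect near the Gaussian model.

**(LTS)** With probability $1-\varepsilon$, the error is $g\sim N(0,1)$, independent of $Z$. With probability $\varepsilon$, it is an outlier $\delta$. The design has the same law in both cases.

The outliers are *blind* if $\delta$ is independent of $Z$, and *informed* if it may depend on $Z$ arbitrarily. The bias is the smallest value of $\|\gamma\|_2$ among the minimizers of $R$. Let $B_{\rm blind}(\varepsilon)$ and $B_{\rm informed}(\varepsilon)$ be its suprema over the two classes. With $\phi$ and $\Phi$ the standard normal density and distribution function, put

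$$
q=\Phi^{-1}\Big(\frac{1+\alpha}2\Big),\quad \kappa=2q\phi(q),\quad \nu=\alpha-\kappa>0,\quad m=\max_{\|v\|_2=1}\mathbb E|\langle v,Z\rangle| .
$$

**Theorem 2.** *Assume (LTS), fix $\alpha\in(0,1)$, and let $\varepsilon\to0$.*

*(a) $B_{\rm informed}(\varepsilon)=(qm/\nu+o(1))\,\varepsilon$.*

*(b) For every design,*
$$0<\liminf \frac{B_{\rm blind}}{B_{\rm informed}}\le\limsup\frac{B_{\rm blind}}{B_{\rm informed}}\le\frac12 .$$

*(c) The ratio tends to $1/2$ in each of these cases:*

- *the design is arbitrary and $\alpha/\kappa\ge2$;*
- *the design is Gaussian and $\alpha/\kappa>2-2/\pi$;*
- *$Z_1$ is uniform on $\{\pm1\}$ and $\alpha$ is arbitrary.*

*(d) If the design is Gaussian and $\alpha/\kappa<2-2/\pi$, the upper limit is strictly less than $1/2$.*

The ratio $\alpha/\kappa=\int_0^1e^{q^2(1-u^2)/2}du$ increases with $\alpha$. It equals $2-2/\pi$ at $\alpha\approx0.658$ and $2$ at $\alpha\approx0.838$. For a Gaussian design and the common choice $\alpha=3/4$, the worst blind bias is about $1.66\,\varepsilon$.

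Yang et al. regard the number of good samples as the ideal value of $h$. For blind outliers, that choice increases the order of the bias.

**Proposition 1.** *Assume (LTS) with a Gaussian design and $\alpha=1-\varepsilon$. Let $\delta$ be the constant $M$ defined by $\mathbb P(|g|>M)=\varepsilon/2$. As $\varepsilon\to0$, every minimizer of $R$ satisfies*
$$\|\gamma\|_2=(1+o(1))\,\varepsilon\sqrt{\log(1/\varepsilon)/\pi}.$$

**Corollary 3.** *Consider sparse LTS over $\mathbb B$ under (C-2), with $Z\sim N(0,I_p)$ and $\|\gamma^*\|_1\le\rho-1$. Fix $c<1$. In each case below and for each sufficiently small $\varepsilon$, there are blind outliers such that, with probability tending to one, every global minimizer satisfies*

$$
\|\hat\gamma-\gamma^*\|_2\ge
\begin{cases}
c\,q\varepsilon/(\sqrt{2\pi}\,\nu)&\text{if $\alpha$ is fixed and }\alpha/\kappa>2-2/\pi,\\
c\,\varepsilon\sqrt{\log(1/\varepsilon)/\pi}&\text{if $h$ is the number of good samples.}
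\end{cases}
$$

**Remarks.** The outliers in Corollary 3 all have the same error, and the trimming cut-off passes through them. A spurious slope spreads their residuals, and the estimator keeps the nearer half. The retained outliers are then correlated with the design, although the original ones were not.

The untrimmed Lasso is consistent on the same data. The second bound also exceeds the order $\varepsilon$ that is achievable under arbitrary Huber contamination (Gao, 2020). There is no conflict with the bounds of Yang et al., which do not vanish at fixed $\varepsilon$. The model of Bhatia et al. excludes these outliers because it adds Gaussian noise to them.

### 3.2 Trimmed Sparse Logistic Regression

For a discrete response, no outliers are needed. Let $\ell(\eta,y)=\log(1+e^{-y\eta})$, and take binary covariates, as in genotype data.

**(TL1)** The dimension $k$ and the law of $(X,Y)\in\{\pm1\}^k\times\{\pm1\}$ are fixed, and $Y$ follows a logistic model given $X$. The noise $Z$ is uniform on $\{\pm1\}^p$.

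**(TL2)** We have $p\ge n$, $h=\lfloor\alpha n\rfloor$, and $\tau_n:=\sqrt{\log n\log p/n}\to0$.

Suppose $\alpha$ is not a sum of some of the probabilities $\mathbb P(X=x,Y=y)$, which excludes finitely many values. Then Theorem 1(c) applies at every noise-free point. By Corollary 1(a), the global minimizer over $\mathbb B$ gives a non-vanishing coefficient to an irrelevant variable.

We can also count false selections at all local minima. Let $\mathrm{err}^*>0$ be the Bayes error, and let $d$ be the number of distinct values of $\mathbb P(X=x,Y=y)$. Here $F$ is unconstrained.

**Theorem 3.** *Assume (TL1) and (TL2). For Lebesgue-almost every $\alpha\in(1-\mathrm{err}^*,1)$ there is a constant $C$ such that, for large $n$, the following hold with probability at least $1-1/p$, simultaneously for all $\lambda\in(0,\frac12]$.*

*(a) With $\Lambda=\log_2\frac1{\lambda+\tau_n}$, every local minimizer of $F$ satisfies*
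$$\|\gamma\|_0\ge\frac{\Lambda-2\log_2(\Lambda+1)-C}{d}.$$

*(b) If $\lambda\ge C\tau_n$, some local minimizer satisfies $\|\gamma\|_0\le\log_2(1/\lambda)+2$, and the untrimmed estimator has $\gamma=0$.*

**Remarks.** If $k=0$ and the labels are fair coin tosses, then $d=1$ and the bounds match. For $C\tau_n\le\lambda\to0$, the sparsest local minimum selects $(1+o(1))\log_2(1/\lambda)$ variables, all irrelevant. The lower bound weakens as $d$ grows.

Local minimality has its ordinary meaning here. The blockwise notion of Yang et al. is weaker when losses tie, since it tests only one optimal $w$. An algorithm that breaks ties without looking at $Z$ may stop at a blockwise minimum that is not a local minimum of $F$.

## 4 Choosing the Amount of Trimming

Theorem 1 suggests using only those $h$ at which the optimal value of (1) touches its convex minorant. To find such an $h$, charge a price $t>0$ for each discarded sample:

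$$
\min_{\theta\in\mathbb B,\ w\in[0,1]^n}\ f(w,\theta)+\frac tn\sum_{i=1}^n(1-w_i).\tag{3}
$$

A solution of (3) solves (1) for its own value of $h$. In the partial minimization algorithm of Yang et al., only the weight step changes: it keeps the samples with loss at most $t$.

Problem (3) is the classical M-estimator with capped loss $\min(\ell,t)$; see She and Owen (2011). By the conditioning argument of Section 1, noise cannot lower its population risk. In the setting of Corollary 3 this gives the following contrast.

**Proposition 2.** *Take the squared loss, $Z\sim N(0,I_p)$, $\log p=o(n)$, $\lambda\to0$ and $\|\gamma^*\|_1\le\rho$. For every law of errors independent of $Z$, every $t>0$ and all large enough $\rho$, solutions of (3) satisfy $\|\hat\gamma-\gamma^*\|_2\to0$ in probability. Under (LTS) with blind outliers and $t=q^2$, the population solution retains a fraction $\alpha+O(\varepsilon)$.*

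Thus letting the retained fraction move by $O(\varepsilon)$ removes the blind bias of Theorem 2 for Gaussian designs.

## 5 Concluding Remarks

Fixing the number of retained samples rewards randomization, and irrelevant covariates supply the randomness. We determined when this happens and measured the effect for least squares and logistic regression. The exact constant in Theorem 2(d) remains open, as does the constant in Theorem 3 when $d>1$. We have not treated the corresponding question for edges of the Trimmed Graphical Lasso.

# Appendix

## A Proof of Theorem 1

(a) Fix $a,\beta,\xi$, and let $w$ be an optimal weight for the resulting loss $L$. By independence,
$$\mathbb E[wL\mid\xi]\ge V_\beta(\mathbb E[w\mid\xi])\ge\breve V_\beta(\mathbb E[w\mid\xi]).$$
Jensen's inequality gives $T_\alpha(L)\ge\breve V_\beta(\alpha)$.

Conversely, $\breve V_\beta(\alpha)$ is the infimum of $uV_\beta(\alpha_1)+(1-u)V_\beta(\alpha_2)$ over convex combinations $u\alpha_1+(1-u)\alpha_2=\alpha$. Choose a nearly optimal intercept and weight at each of the two levels. Use an independent coin of bias $u$ to choose between them.

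(b) By (2) and independence,

$$
R(\theta)-R(\theta_0)\ge\mathbb E\big[C_t(a+\langle\gamma,Z\rangle,\beta)-C_t(a_0,\beta_0)\big]\ge0.\tag{4}
$$

Equality forces $\beta=\beta_0$ and $a+\langle\gamma,Z\rangle=a_0$ almost surely, so $\theta=\theta_0$.

(c) Choose $u\in(0,1)$ with $\mathbb P(L<t)+u\mathbb P(L=t)=\alpha$. Put $c=\min(u,1-u)$ and $\zeta=\mathbf 1\{Z_1>0\}-\mathbb P(Z_1>0)$. Write $\ell'$ for $\partial_\eta\ell$ at $\theta_0$. The weight
$$w=\mathbf 1\{L<t\}+\mathbf 1\{L=t\}\big(u-c\,\zeta\operatorname{sign}\ell'\big)$$
has mean $\alpha$ and is optimal for $L$.

Let $L_s$ be the loss after adding $sZ_1$ to the predictor. For small $s$ we have $\mathbb P(L_s\le t+1)>\alpha$, so $T_\alpha(L_s)\le\mathbb E[w\min(L_s,t+1)]$, with equality at $s=0$. By (C-1) and dominated convergence, the derivative of the right side at $0$ is
$$\mathbb E[w\ell'Z_1]=-c\,\mathbb E[|\ell'|;L=t]\ \mathbb E[\zeta Z_1]<0.\qquad\square$$

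## B Proofs of Corollaries 1 and 2

**Lemma 1.** *Under (C-1) and (C-2), $\sup_{\mathbb B}|F-R|\to0$ in probability. The empirical capped risk at each fixed $t$ also converges uniformly on $\mathbb B$. Moreover, $|R(\theta)-R(\theta')|\le K\,\mathbb E|\eta_\theta-\eta_{\theta'}|$ on $\mathbb B$, with $K$ independent of $n$.*

*Proof.* Fix $t$. Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the sub-Gaussian maximal inequality bound the expected uniform deviation of the capped risk by $O(\sqrt{\log(2p)/n})$. Capped risks are 1-Lipschitz in $t$, so convergence is uniform over bounded ranges of $t$.

The pairs $(\eta_\theta,Y)$ form a tight family. Hence there is a $t_0$ with $\mathbb P(\ell(\eta_\theta,Y)>t_0)\le(1-\alpha)/2$ for all $\theta\in\mathbb B$ and all $n$. The concave function in (2) therefore falls by at least $(1-\alpha)/2$ between $t_0$ and $t_0+1$. With probability tending to one, its empirical version also falls there for every $\theta$. Both maxima are then attained in $[0,t_0+1]$. The claims follow from this, (C-1), and the bound $2\rho\lambda$ on the penalty. $\square$

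**Corollary 1.** For (a), let $\theta_1$ be the given point. Lemma 1 yields
$$\min_{\mathbb B\cap\{\gamma=0\}}R-K\|\hat\gamma\|_2\le R(\hat\theta)\le R(\theta_1)+o_P(1).$$
So $\|\hat\gamma\|_2$ stays away from zero, and $\|\hat\gamma\|_\infty\ge\|\hat\gamma\|_2^2/\rho$.

For (b), Lemma 1 gives $R(\hat\theta)\to R(\theta_0)$ in probability. Consider any deterministic sequence $\theta_n\in\mathbb B$ with $R(\theta_n)\to R(\theta_0)$. By (4), tightness and uniqueness, $a_n+\langle\gamma_n,Z\rangle\to a_0$ in probability. These variables are uniformly sub-Gaussian, so their variances $\|\gamma_n\|_2^2$ tend to zero. $\square$

**Corollary 2(a).** We use the location case of Theorem 1 of Fasano et al. (2012). Let $\varrho$ be even and continuous, strictly increasing from $0$ to $1$ on $[0,1]$, and equal to $1$ afterwards. Suppose $\log(1-\varrho)$ is concave on $(-1,1)$. If $Y$ has a unimodal density with a unique maximum, then $a\mapsto\mathbb E\varrho((Y-a)/\sigma)$ has a unique minimizer for each $\sigma>0$.

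Taking $\varrho(u)=\min(u^2,1)$ shows that $C_t$ has a unique minimizer $a(t)$. It is locally bounded in $t>0$, because $\min C_t<t$ and $C_t(a)\to t$ as $|a|\to\infty$, locally uniformly in $t$. By uniqueness it is continuous.

Thus $\mathbb P((Y-a(t))^2\le t)$ is continuous in $t$. It tends to $0$ as $t\to0$, since $Y$ has a density. It tends to $1$ as $t\to\infty$, since its complement is at most $C_t(a(t))/t\le C_t(0)/t\to0$. So it equals $\alpha$ for some $t$, and Theorem 1(b) applies. $\square$

**Corollary 2(b).** The risk is jointly continuous in $\theta$ and the error law. Along a weakly convergent sequence of laws, the optimal noise-free intercepts stay bounded. Hence $\inf_{\gamma=0}R$ is continuous in the law. Since $\inf R$ is upper semicontinuous, the set is open.

Uniform laws on $N$ distinct points, with $\alpha N>1$ not an integer, are weakly dense. For such a law, Theorem 1(c) applies at every intercept, which proves density.

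Theorem 1(c) also applies to the Bernoulli($\varepsilon$) law when $\max(\varepsilon,1-\varepsilon)<\alpha$. After scaling by $1/M$, the stated mixture converges to this law. Openness and scale equivariance finish the proof. $\square$

## C Proof of Theorem 2

Write $U=(1,Z)$, $\theta=(a,\gamma)$ and $\eta=\langle\theta,U\rangle$, so that $\mathbb E\eta^2=\|\theta\|^2$. Norms are Euclidean. All error terms are uniform over the outlier law.

### C.1 Reduction to a problem about the outliers

Put
$$\psi(x,r)=\mathbb E\min\{(g-x)^2,r^2\}=r^2-\int_{-r}^r(r^2-u^2)\phi(u+x)\,du$$
and $G(\theta,r)=\mathbb E\psi(\eta,r)-(1-\alpha)r^2$. The function $\psi$ is smooth, even in $x$ and strictly increasing in $|x|$. Its derivatives are bounded for bounded $r$, so $G$ is $C^2$.

Integration by parts gives $\partial_x^2\psi(0,q)=2\nu$. Also $\partial_rG(0,r)=2r(\alpha-\mathbb P(|g|\le r))$. With $G_0=G(0,q)$, it follows that

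$$
G(\theta,r)=G_0+\nu\|\theta\|^2-\kappa(r-q)^2+o\big(\|\theta\|^2+(r-q)^2\big),\tag{5}
$$
$$
G(\theta,q)\ge G_0+c\min(1,\|\theta\|^2).\tag{6}
$$

For (6), use $\psi(x,q)-\psi(0,q)\ge c'\min(1,x^2)$ and $\min_{\|v\|=1}\mathbb E\min(1,\langle v,U\rangle^2)>0$.

Suppose that $\|\theta\|=O(\varepsilon)$ and $\alpha'=\alpha+O(\varepsilon)$. The distribution functions of $|g-\eta|$ and $|g|$ differ by $O(\varepsilon)$, so the $\alpha'$-quantile of $|g-\eta|$ is $q+O(\varepsilon)$. By (2) and (5),

$$
\begin{aligned}
T_{\alpha'}((g-\eta)^2)&=\max_r\{G(\theta,r)+(\alpha'-\alpha)r^2\}\\
&=G_0+\nu\|\theta\|^2+(\alpha'-\alpha)q^2+\frac{q^2(\alpha'-\alpha)^2}\kappa+o(\varepsilon^2).
\end{aligned}
$$

Let $\omega=\omega(Z,\delta)\in[0,1]$ be the weight given to the outliers, and write $\bar\omega=\mathbb E\omega$. Then $R=\min_\omega R_\omega$, where
$$R_\omega(\theta)=(1-\varepsilon)T_{\alpha'}((g-\eta)^2)+\varepsilon\,\mathbb E[\omega(\delta-\eta)^2],\qquad\alpha'=\alpha+\frac{\varepsilon(\alpha-\bar\omega)}{1-\varepsilon}.$$
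Define
$$b(\omega)=\mathbb E[\omega\delta U],\qquad J(\omega)=\frac{\mathbb E[\omega(\delta^2-q^2)]}\varepsilon+\frac{q^2(\alpha-\bar\omega)^2}\kappa-\frac{\|b(\omega)\|^2}\nu .$$
Uniformly over bounded $\vartheta$ and weights with $\mathbb E[\omega\delta^2]<\infty$, we obtain

$$
R_\omega(\varepsilon\vartheta)=(1-\varepsilon)G_0+\varepsilon\alpha q^2+\varepsilon^2\big\{J(\omega)+\nu\|\vartheta-b(\omega)/\nu\|^2+o(1)\big\}.\tag{7}
$$

Let $q'=q+\sqrt\varepsilon$, and let $\mathcal W$ be the set of weights that vanish on $\{|\delta|>q'\}$.

**Lemma 2.** *For small $\varepsilon$, $R$ has a minimizer. For each minimizer $\theta$ there is $\hat\omega\in\mathcal W$ with*
$$J(\hat\omega)\le\inf_{\mathcal W}J+o(1),\qquad \theta=\varepsilon\, b(\hat\omega)/\nu+o(\varepsilon).$$

*Proof.* Formula (2) at $t=q^2$ gives
$$R(\theta)\ge(1-\varepsilon)G(\theta,q)+\varepsilon\big\{\mathbb E\min((\delta-\eta)^2,q^2)-(1-\alpha)q^2\big\}.$$
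By (7) with $\omega=\mathbf 1\{|\delta|\le q\}$, this bound is tight at $\theta=0$ up to $O(\varepsilon^2)$. The function $\min(x^2,q^2)$ is bounded and Lipschitz. Together with (6), this shows that $R(\theta)\le R(0)$ implies
$$c\min(1,\|\theta\|)^2\le C\varepsilon\min(1,\|\theta\|)+C\varepsilon^2.$$
So minimizers exist and have the form $\varepsilon\vartheta$ with $\vartheta$ bounded.

Let $\omega$ be optimal at such a minimizer. The cut-off for absolute residuals is $q+O(\varepsilon)$, so $|\delta|\le q+C\varepsilon\|U\|$ wherever $\omega>0$. Set $\hat\omega=\omega\mathbf 1\{|\delta|\le q'\}$. Where the two weights differ, $\|U\|\ge1/(C\sqrt\varepsilon)$. Since $\mathbb E\|U\|^2<\infty$, the replacement changes $\bar\omega$ and $b$ by $o(1)$. It can only decrease the first term of $J$.

For any $\omega'\in\mathcal W$ we have $\|b(\omega')\|\le q'$. Comparing the minimizer with $\varepsilon b(\omega')/\nu$ in (7) gives
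$$J(\hat\omega)+\nu\|\vartheta-b(\hat\omega)/\nu\|^2\le J(\omega')+o(1).$$
This proves the first assertion. Taking $\omega'=\hat\omega$ proves the second. $\square$

The slope of every minimizer is therefore $(\varepsilon/\nu)\,\mathbb E[\hat\omega\delta Z]+o(\varepsilon)$.

### C.2 Part (a) and the upper bound in (b)

We always have $\|\mathbb E[\hat\omega\delta Z]\|\le q'm$. For blind outliers, $\mathbb E[\delta Z;|\delta|\le q']=0$. Subtracting $\frac12\mathbf 1\{|\delta|\le q'\}$ from $\hat\omega$ then improves the bound to $q'm/2$.

Let $v$ attain $m$, and take $\delta=(q-\sqrt\varepsilon)\operatorname{sign}\langle v,Z\rangle$, with $\operatorname{sign}0=1$. The first term of $J$ is $-(2q/\sqrt\varepsilon-1)\bar\omega$, and the others are bounded. Hence $\mathbb E\hat\omega\to1$ and $\langle v,\mathbb E[\hat\omega\delta Z]\rangle\to qm$. This proves (a).

### C.3 Part (c) and the lower bound in (b)

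Put $\chi=1-\nu/\kappa=2-\alpha/\kappa<1$. For a bounded variable $D$ independent of $Z$, define blind outliers by
$$\delta=q\sqrt{1+\varepsilon(D/\nu+2\alpha/\kappa)}.$$
For small $\varepsilon$, all weights lie in $\mathcal W$. Up to an additive constant and an $o(1)$ term, $\nu J/q^2$ equals
$$H(\omega)=\mathbb E[\omega D]-\chi\bar\omega^2-\|\mathbb E[\omega Z]\|^2 .$$
The slope is $(q\varepsilon/\nu)\,\mathbb E[\hat\omega Z]+o(\varepsilon)$.

For (c), let $v$ attain $m$, put $w_0=\mathbb P(\langle v,Z\rangle>0)$, and take $D=2\chi w_0$. Comparison with the weight $\mathbf 1\{\langle v,Z\rangle>0\}$ gives

$$
\chi(\mathbb E\hat\omega-w_0)^2+\|\mathbb E[\hat\omega Z]\|^2\ge m^2/4-o(1).\tag{8}
$$

This settles the first case, where $\chi\le0$.

In the other two cases, take $v$ to be the first coordinate vector. Then $w_0=\frac12$ and $\chi<m^2$, and every weight satisfies

$$
\|\mathbb E[\omega Z]\|^2\le m^2\bar\omega(1-\bar\omega)=m^2/4-m^2(\bar\omega-\tfrac12)^2.\tag{9}
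$$

Indeed, for a fair sign $m=1$, and (9) follows from Bessel's inequality. For a Gaussian design $m^2=2/\pi$, and $\bar\omega=\Phi(x)$ implies $\|\mathbb E[\omega Z]\|\le\phi(x)$. Enclosing a square in its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which yields (9).

Together, (8) and (9) force $\mathbb E\hat\omega\to\frac12$ and $\|\mathbb E[\hat\omega Z]\|\to m/2$. This proves (c).

For the lower bound in (b), only $0<\chi<1$ remains. Take $D=2\chi S$ with $S$ uniform on $[0,1]$. Since $\mathbb E[\omega S]\ge\bar\omega^2/2$, every weight satisfies $H(\omega)\ge-\|\mathbb E[\omega Z]\|^2$.

Let $\tilde Z$ be $Z_1$ clipped to $[-K,K]$. The weight $\omega=\mathbf 1\{S\le\frac12+\tilde Z/(2K)\}$ has
$$4K^2H(\omega)=\chi\operatorname{Var}\tilde Z-\|\mathbb E[\tilde ZZ]\|^2\longrightarrow\chi-1<0\qquad(K\to\infty).$$
So $\inf H$ is a negative constant independent of $\varepsilon$, and $\|\mathbb E[\hat\omega Z]\|$ stays away from zero.

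### C.4 Part (d)

Suppose that blind outliers achieve $\|\mathbb E[\hat\omega\delta Z]\|\to qm/2$ along a sequence $\varepsilon\to0$. For fixed $z$, the weight $\omega_z=\hat\omega(z,\delta)$ lies in $\mathcal W$ and does not depend on $Z$. Put $A(z)=\mathbb E[\omega_z\delta]$ and $W(z)=\mathbb E\omega_z\in[0,1]$. Then $b(\omega_z)=(A(z),0)$, while $b(\hat\omega)=\mathbb E[A(Z)U]$.

Average the inequality $J(\omega_z)\ge J(\hat\omega)-o(1)$ over the law of $Z$. The first terms of $J$ cancel, leaving
$$\operatorname{Var}A(Z)\le\|\mathbb E[A(Z)Z]\|^2+\frac{\nu q^2}{\kappa}\operatorname{Var}W(Z)+o(1)\le\frac{q^2}4\Big(\frac2\pi+1-\chi\Big)+o(1).$$

On the other hand, $\tilde A=A(Z)-\frac12\mathbb E[\delta;|\delta|\le q']$ satisfies $|\tilde A|\le q'/2$. Let $\zeta\sim N(0,1)$ be the projection of $Z$ on the direction of $\mathbb E[A(Z)Z]$. By assumption,
$$\mathbb E\big[(q'/2-\tilde A\operatorname{sign}\zeta)\,|\zeta|\big]\to0.$$
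The integrand is nonnegative, so $\tilde A-\frac q2\operatorname{sign}\zeta\to0$ in probability, and $\operatorname{Var}A(Z)\to q^2/4$. Thus $\chi\le2/\pi$, contrary to the hypothesis of (d). $\square$

## D Proofs of Proposition 1, Corollary 3 and Proposition 2

**Proposition 1.** Write $\eta=a+s\zeta$, with $s=\|\gamma\|_2$ and $\zeta\sim N(0,1)$. A good residual $e=g-\eta$ has law $N(-a,1+s^2)$. At most a fraction $2\varepsilon$ of the good population is dropped, so Cauchy–Schwarz gives
$$R(\theta)\ge(1-\varepsilon)(1-C\sqrt\varepsilon)(1+\|\theta\|^2).$$
Since $R(0)\le1-\varepsilon$, minimizers exist and satisfy $\|\theta\|=O(\varepsilon^{1/4})$.

At a minimizer, let $r$ be the cut-off for absolute residuals and $\bar\omega$ the fraction of outliers kept. Then
$$(1-\varepsilon)\mathbb P(|e|>r)=\varepsilon\bar\omega.$$
As $M\sim\sqrt{2\log(1/\varepsilon)}$, we have $\mathbb P(|e|>M\pm\varepsilon^{1/5})=(\frac12+o(1))\varepsilon$. If $r\ge M+\varepsilon^{1/5}$ then $\bar\omega\to1$, and if $r\le M-\varepsilon^{1/5}$ then $\bar\omega\to0$. Each contradicts the display. Hence $|r-M|<\varepsilon^{1/5}$ and $\bar\omega\to\frac12$.

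If $s=0$, the cut-off splits the atom of outliers, and Theorem 1(c) contradicts minimality. So $s>0$, and the retained outliers are those with $s\zeta\in[M-a-r,M-a+r]$. The upper endpoint for $\zeta$ tends to infinity, so the lower one tends to zero.

The minimizer solves weighted least squares for its own weights. Its normal equation is
$$(1-\varepsilon)\,\mathbb E[e\zeta;|e|\le r]+\varepsilon\,\mathbb E[(M-\eta)\zeta;|M-\eta|\le r]=0.$$
Since $\mathbb E[\zeta\mid e]=-s(e+a)/(1+s^2)$, the first term is $-(1+o(1))s$. The second is $(1+o(1))\varepsilon M\phi(0)$. This gives the claim. $\square$

**Corollary 3.** The population risk depends only on $(a,\|\gamma-\gamma^*\|_2)$ and equals the risk with a single Gaussian covariate. For small $\varepsilon$, its minimum is attained in $\mathbb B$ by changing one coordinate of $\gamma^*$. Apply Lemma 1 to $\gamma-\gamma^*$ with radius $2\rho$; the shifted penalty still vanishes uniformly. By compactness, $(\hat a,\|\hat\gamma-\gamma^*\|_2)$ approaches the set of population minimizers in probability. Now use Theorem 2(a,c) or Proposition 1. $\square$

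**Proposition 2.** The population capped risk is $\mathbb E\,C_t(a+s\zeta)$, where $s=\|\gamma-\gamma^*\|_2$ and $\zeta\sim N(0,1)$. The function $C_t$ is continuous and nonconstant, and it attains its minimum. Since $\zeta$ has full support, the expectation exceeds $\min C_t$ whenever $s>0$. If $[-\rho,\rho]$ contains a minimizer of $C_t$, Lemma 1 and compactness give consistency.

For $t=q^2$ under (LTS), inequality (6) and $C_t(a)\le C_t(0)$ imply $a=O(\varepsilon)$. The retained fraction is therefore $\alpha+O(\varepsilon)$. $\square$

## E Proof of Theorem 3

### E.1 Preliminaries

The function $F$ is the minimum of the finitely many convex functions $f(w,\cdot)$ with $w\in\{0,1\}^n$ and $\sum w_i=h$. Hence $\theta$ is a local minimizer if and only if it minimizes $f(w,\cdot)$ for *every* such $w$ that is optimal at $\theta$.

Let $\mu=y\eta_\theta$ denote the margin. The derivative of the smooth part of $f$ in $\gamma_j$ is
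$$D_j(w)=-\frac1n\sum_i\frac{w_i\,y_iz_{ij}}{1+e^{\mu_i}} .$$

For $I\subseteq\{1,\dots,p\}$, let $\mathcal A_I$ be the family of sets $\{\mu>c\}$ with $\operatorname{supp}\gamma\subseteq I$. The sample space is finite, so this family also contains the sets $\{\mu\ge c\}$. Its members are half-spaces in $(y,yx,yz_I)\in\{\pm1\}^{k+1+|I|}$. By Sauer's lemma, $\log|\mathcal A_I|=O((k+1+|I|)^2)$.

Let $\mathbb P_n$ be the empirical law, and put $\tau=C_0\tau_n$ with $C_0$ large. Hoeffding's inequality and a union bound, using $p\ge n$, give an event of probability at least $1-1/p$ on which

$$
|\mathbb P_n(A)-\mathbb P(A)|\le\tau,\quad
\big|\mathbb P_n(A\cap\{yz_j=\pm1\})-\tfrac12\mathbb P(A)\big|\le\tau,\quad
\mathbb P_n(z_I=\sigma)\le2^{-|I|}+\tau\tag{10}
$$

for all $|I|\le\log_2n$, $A\in\mathcal A_I$, $j\notin I$ and $\sigma\in\{\pm1\}^I$. We work on this event.

Given $\theta$ with $I=\operatorname{supp}\gamma$ and $s=|I|\le\log_2n$, let $c$ be the $h$-th largest sample margin. Put $A^\circ=\{\mu>c\}$ and $A=\{\mu\ge c\}$, and call a sample *tied* if its margin equals $c$. An optimal $w$ keeps all of $A^\circ$ and any $n_{\rm in}=h-n\mathbb P_n(A^\circ)\ge1$ tied samples. It drops the other $n_{\rm out}=n\mathbb P_n(A)-h$ tied samples.

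No classifier beats the Bayes error, so for large $n$

$$
\mathbb P_n(\mu>0)\le1-\mathrm{err}^*+\tau<h/n.\tag{11}
$$

In particular $c\le0$.

### E.2 Part (a)

Let $\theta$ be a local minimizer. We may assume $s<\Lambda$, and then $s\le\log_2n$. Choose $j\notin I$, and let $n_\pm$ count the tied samples with $yz_j=\pm1$. By (10), $|n_+-n_-|\le4n\tau$. Since $n_++n_-=n_{\rm in}+n_{\rm out}$,
$$\min(n_+,n_-)\ge\min(n_{\rm in},n_{\rm out})-2n\tau.$$

As $w$ ranges over the optimal weights, the number of retained tied samples with $yz_j=1$ ranges over an interval of length $\min(n_{\rm in},n_{\rm out},n_+,n_-)$. Each unit changes $D_j$ by $2/(n(1+e^c))\ge1/n$. Local minimality requires $|D_j(w)|\le\lambda$ throughout. Therefore $\min(n_{\rm in},n_{\rm out})\le2n(\lambda+\tau)$, and one of $\mathbb P(A^\circ)$ and $\mathbb P(A)$ lies within $2\lambda+3\tau+1/n$ of $\alpha$.

Let $\pi_1,\dots,\pi_d$ be the distinct values of $\mathbb P(X=x,Y=y)$. Both probabilities belong to
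$$\mathcal M_s=\Big\{2^{-s}\sum_{r=1}^dj_r\pi_r:\ j_r\in\{0,1,\dots,2^{k+1+s}\}\Big\},$$
which has $O(2^{ds})$ elements. By the Borel–Cantelli lemma, for almost every $\alpha$ there is $c_\alpha>0$ with
$$\operatorname{dist}(\alpha,\mathcal M_s)\ge c_\alpha2^{-ds}(s+1)^{-2}\quad\text{for all }s\ge0.$$
Thus $ds+2\log_2(s+1)\ge\Lambda-C$. Since $s<\Lambda$, part (a) follows.

### E.3 Part (b)

Assume $\lambda\ge10\tau$, and put $s_0=\lceil\log_2(2/\lambda)\rceil$. This is at most $\log_2n$ for large $n$. Let $\theta$ minimize $F$ subject to $\|\gamma\|_0\le s_0$. A minimizer exists: the penalty controls $(\beta,\gamma)$, and (11) for constant predictors shows that any $h$ samples contain both labels, which controls $a$.

Each $f(w,\cdot)$ is a smooth convex function plus a separable convex penalty, so coordinatewise minimality implies minimality. If $s<s_0$, every change of a single coordinate is feasible. Then $\theta$ minimizes $f(w,\cdot)$ for every optimal $w$, and is a local minimizer of $F$.

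Suppose $s=s_0$. The optimality conditions in $(a,\beta,\gamma_I)$ hold for every optimal $w$. It remains to show $|D_j(w)|\le\lambda$ for $j\notin I$. For the weight that keeps all of $A$,
$$D_j(\mathbf 1_A)=-\int_0^1\mathbb P_n\Big[yz_j\,\mathbf 1\Big\{c\le\mu<\log\frac{1-u}u\Big\}\Big]du .$$
Each set in the integral is empty or a difference of nested members of $\mathcal A_I$. So (10) gives $|D_j(\mathbf 1_A)|\le4\tau$. If $n_{\rm out}=0$, we are done.

Otherwise, any two tied samples can be exchanged between two optimal weights. The derivatives of the smooth part in $a$ and $\gamma_I$ are the same for all optimal weights, namely $0$ and $-\lambda\operatorname{sign}\gamma_I$. Hence $y$ and $yz_I$, and so $z_I$, are constant on the tied samples. By (10), these samples form a fraction at most $2^{-s_0}+\tau$ of the data. Therefore
$$|D_j(w)|\le4\tau+2^{-s_0}+\tau\le\lambda,$$
and $\theta$ is a local minimizer with $\|\gamma\|_0\le\log_2(1/\lambda)+2$.

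Finally, take $h=n$ and minimize over $(a,\beta)$ with $\gamma=0$. The same integral bound gives $|D_j|\le4\tau<\lambda$ for every $j$, so this point solves the untrimmed problem. By strict convexity of the loss, all solutions have the same fitted values and hence the same $D_j$. All of them therefore have $\gamma=0$. $\square$
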